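# Exact Byzantine-Robust Consensus and Server Emulation via LedgerGossip

Claude

*Autonomous unpublished manuscript*

**Abstract.** Byzantine-robust gossip lets workers on an unknown sparse graph approach a common model when the Byzantine weight $\delta$ around each worker is small relative to the spectral gap $\gamma$. We ask whether the same assumption lets them rebuild the server they lack. It does, precisely when $\delta<\gamma/2$. A deterministic polynomial-time protocol without cryptography then achieves exact Byzantine agreement. It also gives all $n$ regular workers an identical list that contains every regular input and $O(\delta n/\gamma)$ other entries, which is optimal up to a constant. If the lists may differ, linear size remains possible for $\delta<\gamma$ and is impossible for $\delta>\gamma$. As an application, non-convex training reaches an $O(\delta\zeta_{\rm op}^2/\gamma)$ neighborhood of stationarity, where $\zeta_{\rm op}^2$ bounds the largest eigenvalue of the gradient covariance rather than its trace.

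## 1 Introduction

> *"E pluribus unum."*

A federated server sees the update of every regular worker, mixed with a bounded number of corrupted updates, and returns the same answer to everyone. A worker in a sparse network sees only its neighbors. A Byzantine neighbor can alter anything it relays and can invent arbitrarily many workers behind itself.

He, Karimireddy and Jaggi (2022) designed ClippedGossip for this situation. They observe that general graphs provide neither secure broadcast nor a shared directory of identities, and they treat invented (Sybil) workers as a separate problem. Their algorithm uses only local clipped averages, and it converges when $\delta=O(\gamma^2)$.

We ask whether this convergence condition already suffices to construct the missing infrastructure. *Can the regular workers agree, exactly and in finite time, on who is in the network and what each of them holds?* Our contributions are:

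- **Exact agreement.** For $\delta<\gamma/2$, all regular workers reach Byzantine agreement deterministically in polynomial time. They need no identifiers, cryptography or knowledge of the graph (Theorem 1). To our knowledge, this is the first exact agreement protocol for this threat model.
- **Server emulation.** Under the same condition they agree on a list of all regular inputs with $O(\delta n/\gamma)$ extra entries. Federated aggregation rules can then be applied unchanged (Theorem 3).
- **Two sharp thresholds.** Agreement becomes impossible at $\delta=\gamma/2$. Individual lists of linear size exist for $\delta<\gamma$, whereas size $n^{1+\Omega(1)}$ is necessary for $\delta>\gamma$ (Theorems 3 and 4).
- **A smaller error floor.** We improve the neighborhood $O(\delta\zeta^2/\gamma^2)$ of ClippedGossip to the optimal $O(\delta\zeta_{\rm op}^2/\gamma)$, a gain of up to $d/\gamma$ in dimension $d$ (Theorem 5).

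## 2 Related work

**Robust gossip.** Resilient asymptotic consensus under locally bounded faults was studied by LeBlanc et al. (2013). The sharpest spectral analysis we know is by Gaucher et al. (2025). In our notation, they obtain asymptotic consensus for $\delta<\gamma/4$, reach $\delta<\gamma/2$ with an oracle that knows the Byzantine set, and show that the latter condition is necessary. These methods produce neither exact agreement nor the individual inputs.

**Exact agreement.** In a complete network, the Byzantine fraction must be below one third (Pease et al., 1980). This suffices even for anonymous workers (Okun and Barak, 2008) or unknown participants (Khanchandani and Wattenhofer, 2021). Tolerating $b$ arbitrarily placed faults requires connectivity $2b+1$ (Dolev, 1982). On bounded-degree expanders, Upfal (1994) tolerates a linear number of faults by excusing some regular workers, but needs the full topology and exponential computation. The closest work with only local knowledge is by Augustine et al. (2025). Their randomized protocol achieves almost-everywhere agreement among $m$ nodes with $o(m/\log m)$ faults.

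**Sybil defense and clustering.** SybilLimit (Yu et al., 2008) uses signatures, accepts most regular nodes, and admits $O(\log n)$ Sybils per attack edge when there are $o(n/\log n)$ such edges. Larsen et al. (2016) approximately recover well-connected clusters of an explicitly given graph with no logarithmic loss, provided that their error parameter is a small constant. Our workers must first obtain a trustworthy graph, and must then recover every regular vertex for all $\delta<\gamma$.

**Borrowed techniques.** Our agreement protocol follows the phase-king pattern (Berman et al., 1989) with graded votes (Feldman and Micali, 1997). Its voting step combines threshold propagation (Koo, 2004) with the value broadcast of Mostéfaoui et al. (2014). Waiting until histories stop branching is familiar from anonymous networks (Di Luna and Viglietta, 2022). Linking list entries through mutually confirmed short names appears in Larsen et al. (2016). Our clustering step uses a small-set relaxation in the style of Bansal et al. (2011), the local-to-global argument of Arora et al. (2008), and cut improvement by flows (Andersen and Lang, 2008). The main new ingredient is a gossip rule that bounds the number of forgeries over an entire execution.

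## 3 Setup

### 3.1 Decentralized threat model

Workers occupy the vertices of an undirected graph and communicate in synchronous rounds. A worker knows on which edge each message arrives. The set of regular workers is $H$, and $n=|H|$. All other workers are Byzantine. They are unlimited in number and computing power, know the whole system, and may send different messages on different edges.

Each $i\in H$ has weights $W_{ij}\ge0$, supported on itself and its neighbors, with $\sum_jW_{ij}=1$. For $i,j\in H$ we have $W_{ij}=W_{ji}$. Fix $\delta,\gamma\in(0,1]$ and put $\kappa:=\delta/\gamma$.

**(A1) Byzantine weight.** *Every $i\in H$ satisfies $\sum_{j\notin H}W_{ij}\le\delta$.*

**(A2) Spectral gap.** *Every $x\in\mathbb R^H$ with mean $\bar x$ satisfies*
$$\sum_{\{i,j\}\subseteq H}W_{ij}(x_i-x_j)^2\ge\gamma\sum_{i\in H}(x_i-\bar x)^2 .$$

Both hold with the parameters $\delta_{\max}$ and $\gamma$ of He et al.

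**(A3) Local knowledge.** *A regular worker knows its input, its weights, and the numbers $\delta,\gamma,M$. The integer $M\ge2$ bounds $n$, the degrees of regular workers, and the bit lengths of the rationals $\delta,\gamma,W_{ij}$.*

A protocol is *efficient* if it is deterministic and its rounds, message lengths and local computation are polynomial in $M$ and $1/\gamma$. Every message has a prescribed format and maximum length. A missing or malformed message is read as empty.

### 3.2 Optimization assumptions

In Section 5 we minimize $f=\frac1n\sum_{i\in H}f_i$ over $\mathbb R^d$, starting from a common point $x^0$.

**(A4) Smoothness and noise.** *The function $f$ is $L$-smooth, and $r_0:=f(x^0)-\inf f<\infty$. Worker $i$ draws independent unbiased estimates of $\nabla f_i(x)$ with variance at most $\sigma^2$.*

**(A5) Directional heterogeneity.** *For every $x$ and every unit vector $u$,*
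$$\tfrac1n\textstyle\sum_{i\in H}\langle u,\nabla f_i(x)-\nabla f(x)\rangle^2\le\zeta_{\rm op}^2 .$$

The parameter $\zeta^2$ of He et al. bounds the trace of the same covariance matrix. It can be $d$ times larger than $\zeta^2_{\rm op}$.

## 4 Exact Robust Consensus

### 4.1 The LedgerGossip algorithm

Without signatures, forged messages cannot be prevented. LedgerGossip instead charges each forgery to a budget that is never replenished.

The algorithm runs in phases $k=0,1,\dots$. In each phase, every worker *posts* an $\ell$-bit entry, which may depend on everything it has seen. The *log* $h_i^k$ of worker $i$ is the concatenation of its entries $0,\dots,k$. More generally, any string of $k+1$ entries is a log of depth $k$. Its *parent* is obtained by deleting the last entry. Set
$$\tau=\lceil 4\gamma^{-1}\ln(2M)\rceil,\qquad N=\lceil 3M\tau e^{\delta\tau/3}\rceil=O\big(\tau\,(2M)^{1+4\kappa/3}\big).$$
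A *mass function* assigns nonnegative multiples of $1/N$, with sum at most one, to the logs of a given depth. Its support has at most $N$ elements.

> **Algorithm 1: phase $k$ of LedgerGossip on worker $i$.**
>
> Let $p_i^{k,0}$ be the unit mass on $h_i^k$. For $t=0,\dots,\tau-1$:
>
> 1. Send $p_i^{k,t}$ to all neighbors, and receive $\tilde p_{ij}^{k,t}$ from each neighbor $j$.
> 2. Replace $\tilde p_{ij}^{k,t}$ by zero unless it is a mass function of depth $k$ that, when $k\ge1$, satisfies
> $$\sum_{a'\text{ child of }a}\tilde p_{ij}^{k,t}(a')\le\tilde p_{ij}^{k-1,t}(a)\quad\text{for every log }a\text{ of depth }k-1.\tag{1}$$
> 3. With $\tilde p_{ii}^{k,t}:=p_i^{k,t}$, let $p_i^{k,t+1}$ be $\frac34p_i^{k,t}+\frac14\sum_jW_{ij}\tilde p_{ij}^{k,t}$, rounded down to multiples of $1/N$.
>
> Output the support $A_i^k$ of $p_i^{k,\tau}$.

Test (1) plays the role of clipping. Mass spent on a forged log can never be moved to another branch. An *antichain* is a set of logs none of which is a prefix of another.

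**Lemma 1.** *Assume (A1)–(A3). For every $v\in H$:*

1. *$A_v^k$ contains $h_i^k$ for every $i\in H$ and every $k$.*
2. *The set $\bigcup_kA_v^k$ is closed under taking parents, and each of its antichains has at most $N$ members.*

The bound $N$ depends neither on the entry length nor on the number of phases. A long execution therefore contains long stretches with no new forgery. In such a stretch, the workers can pass through a common list of leaders until they reach a regular one.

**Theorem 1.** *Assume (A1)–(A3) and $\delta<\gamma/2$. Suppose each regular worker holds a set $S_i$ of at most $m$ strings of $M$ bits, where $m$ is known. There is a deterministic protocol, polynomial in $M$, $m$ and $1/\gamma$, after which all regular workers output the same set $S$, with*
$$\bigcap_{i\in H}S_i\subseteq S\subseteq\bigcup_{i\in H}S_i .$$

Binary Byzantine agreement is the case of a single possible string. On a uniformly weighted complete graph with $b$ Byzantine workers, $\delta/\gamma=b/n$. The condition then says that fewer than one third of all workers are Byzantine, which is the classical threshold. On good expanders, the theorem also covers faults that are not locally bounded.

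**Corollary 2.** *Let $W$ be a symmetric stochastic matrix on an unknown graph of $m$ workers, with second largest eigenvalue at most $1/8$. Let $M$ be a known bound on $m$ and on the bit lengths of the weights. An efficient protocol tolerates any $b\le m/16$ Byzantine workers, in the sense that all but $3b$ regular workers reach Byzantine agreement.*

For example, take uniform weights on a Ramanujan graph of constant degree at least $300$. Augustine et al. (2025) conjectured that no protocol with only local knowledge tolerates $\omega(m/\log m)$ faults in a sparse network. Corollary 2 passes that limit on these graphs. Long messages can be split over polynomially many rounds, so this also holds under their bandwidth restriction.

### 4.2 Emulating the server

Now let the regular workers hold distinct $M$-bit inputs, such as a self-chosen name followed by a gradient. A *roster* is a set of strings containing all $n$ regular inputs. Its other members are *extra entries*. They are arbitrary and may reuse the name of a regular worker.

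**Theorem 3.** *Assume (A1)–(A3).*

1. *If $\delta<\gamma/2$, an efficient protocol gives all regular workers the same roster, with $O(\kappa n)$ extra entries. If $\delta<\gamma/6$, there are at most $6\kappa n$ extra entries.*
2. *If $\delta<\gamma$, an efficient protocol gives each regular worker a roster with $O(\kappa n/(1-\kappa)^{10})$ extra entries.*

*The implied constants are absolute.*

For arbitrary $\delta$ and $\gamma$, one phase of LedgerGossip already gives rosters of size at most $N$. All three regimes are unavoidable, as we show next.

### 4.3 Lower bounds due to the unknown topology

**Theorem 4.** *Fix rationals $\delta,\gamma\in(0,1/3]$. Consider deterministic protocols with unlimited resources that must succeed whenever (A1)–(A3) hold.*

1. *For every $n$ and all large $M$, some execution produces a roster with at least $\lfloor\kappa n\rfloor$ extra entries.*
2. *If $\delta\ge\gamma/2$, then for every even $n$ and all large $M$, Byzantine agreement is impossible. Moreover, a common roster has at least $2^M-n$ entries in some execution.*
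3. *If $\delta>\gamma$, there is $c>0$ such that, for infinitely many $n$ and $M=3n$, some regular worker's roster has at least $(n/2)^{1+c}$ entries.*

*Proof.* In each construction, all workers follow the protocol. Any set satisfying (A1) and (A2) can then be declared regular, so one execution must meet the guarantees for all such sets.

(1) Take a complete graph on $n+\lfloor\kappa n\rfloor$ workers with edge weights $\gamma/n$. The whole graph can be regular, so each roster contains all inputs. Any $n$ workers can also form the regular set.

(2) We use the argument of Fischer et al. (1986). Arrange cliques of size $n/2$ along a path, join consecutive cliques completely, and give every edge weight $\gamma/n$. Two consecutive cliques have gap $\gamma$ and outside weight at most $\gamma/2$ per worker. Hence all cliques have the same output. Four cliques with input bits $0,0,1,1$ contradict validity. A path of $\lfloor 2^{M+1}/n\rfloor$ cliques with distinct inputs gives the roster bound.

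(3) Choose an integer $r\ge2$ with $\delta(1-r^{-1/2})^2\ge\gamma$. In a complete binary tree of depth $D$, replace each vertex at depth $j$ by a group of $r^j$ workers. Join this group completely to each child group, with edge weights $\delta/r^{j+1}$. Make each leaf group a clique with edge weights $\delta/r^D$. All weighted degrees are below one.

Let $H$ consist of the groups on a root-to-leaf path. It satisfies (A1), and $n\le2r^D$. To check (A2), decompose $\mathbb R^H$ into invariant subspaces of the Laplacian. A vector supported on one group with sum zero is an eigenvector with eigenvalue at least $\delta$. If $x$ equals $\phi_j$ on the group at depth $j$, put $\psi_j=r^{j/2}(\phi_j-\phi_D)$. Then $\psi_D=0$, and by the triangle inequality the left side of (A2) is
$$\delta\sum_{j<D}(\psi_j-r^{-1/2}\psi_{j+1})^2\ge\delta(1-r^{-1/2})^2\|\psi\|^2\ge\gamma\sum_{i\in H}(x_i-\bar x)^2 .$$

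Thus each of the $2^D$ paths can be regular. The root must list all $(2r)^D\ge(n/2)^{1+\log_r2}$ leaf inputs. For large $D$, the bound $M=3n$ satisfies (A3). ∎

## 5 Robust Decentralized Optimization

Given a common roster, every worker can carry out the server's computation. We use the covariance bound-agnostic filter (CAF) of Allouah et al. (2025). We assume that workers have distinct names, that a name and a minibatch gradient fit in $M$ bits, and that the local arithmetic below is exact.

> **Algorithm 2: iteration $t$ on worker $i$.**
>
> 1. Average $B$ stochastic gradients at $x^t$ to obtain $g_i^t$.
> 2. Agree on a roster of the pairs $(\text{name}_i,g_i^t)$ by Theorem 3. Let $m$ be its number of well-formed entries.
> 3. Apply CAF to these $m$ vectors with corruption bound $\lfloor6\kappa m\rfloor$, obtaining $\hat g^t$.
> 4. Set $x^{t+1}=x^t-\hat g^t/L$.

**Theorem 5.** *Assume (A1)–(A5) and $\delta\le\gamma/24$. All regular workers hold the same iterates, and*
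$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(x^t)\|^2\le\frac{576\,\delta}{\gamma}\zeta_{\rm op}^2+\frac{2Lr_0}{T}+\Big(\frac{576\,\delta}{\gamma}+\frac2n\Big)\frac{\sigma^2}{B}.$$

**Table 1.** Guarantees for averaging vectors whose covariance has trace $\zeta^2$ and largest eigenvalue $\zeta^2_{\rm op}$.

| Reference | Condition for consensus | Consensus | Squared error |
|---|---|---|---|
| He et al. (2022) | $\delta=O(\gamma^2)$ | asymptotic | $O(\delta\zeta^2/\gamma^2)$ |
| Gaucher et al. (2025), without oracle | $\delta<\gamma/4$ | asymptotic | $O(\delta\zeta^2/(\gamma-4\delta)^2)$ |
| This work | $\delta<\gamma/2$ | exact | $O(\delta\zeta_{\rm op}^2/\gamma)$ if $\delta\le\gamma/24$ |

**Comparison with federated learning.** Reaching the floor plus $\varepsilon$ takes $O\big(Lr_0\sigma^2(\kappa+1/n)/\varepsilon^2+Lr_0/\varepsilon\big)$ gradients per worker. This is the rate of Karimireddy et al. (2022) with Byzantine fraction $\kappa$.

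**Optimality of the floor.** Their lower-bound argument applies to the graph of Theorem 4(1). Suppose $b=\lfloor\kappa n\rfloor\ge1$ and let $p=b/(n+b)$. Take $f_i(x)=(x-z_i)^2/2$, with $z_i=0$ on $n$ workers and $z_i=\zeta_{\rm op}/\sqrt p$ on the others. Assumption (A5) holds whether the latter workers are regular or Byzantine, and the two minimizers differ by $\zeta_{\rm op}\sqrt p$. In one of the two cases, the squared gradient is at least $p\zeta^2_{\rm op}/4=\Omega(\delta\zeta^2_{\rm op}/\gamma)$.

## 6 Discussion

For $\delta<\gamma/2$, an unknown gossip network can do the work of a trusted server facing a Byzantine fraction of order $\delta/\gamma$. The condition introduced for clipping thus also yields exact agreement and a defense against Sybils.

Our protocols are feasibility results. One agreement takes $O(N^2(\tau+M))$ rounds, far more than a gossip step, and we report no experiments. The proofs use synchrony and a fixed Byzantine set. We do not determine the roster size at $\delta=\gamma$, or its exact exponent for $\delta>\gamma$.

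## Appendix A: Analysis

### A.1 Definitions and inequalities

A *weighted graph* $(V,w)$ has symmetric nonnegative weights, no loops, and weighted degrees at most one. A set of vertices is *closed* if each member has weight at most $\delta$ to its complement. A *cluster* is a closed set whose induced graph satisfies (A2). For a function $a$, write $a(S)=\sum_{i\in S}a_i$.

The next two inequalities hold for the regular workers, with $w=W$, and for any cluster $H$ of size $n$.

**Cuts.** Applying (A2) to the indicator of $E\subseteq H$ gives
$$w(E,H\setminus E)\ge\gamma|E|(1-|E|/n).\tag{2}$$

**Walks.** Let $\mathcal L$ be the Laplacian of the graph induced on $H$. Set
$$Q=I-(\mathcal L+\delta I)/4,\qquad q=1-\delta/4\ge e^{-\delta/3}.$$
The matrix $Q$ is entrywise nonnegative and $Q\mathbf1=q\mathbf1$. On $\mathbf1^\perp$, the eigenvalues of $\mathcal L$ lie in $[\gamma,2]$, so those of $Q$ lie in $[0,q(1-\gamma/4)]$. Hence, for $a\in\mathbb R^H$ with mean $\bar a$,
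$$\|q^{-t}Q^ta-\bar a\mathbf1\|\le e^{-\gamma t/4}\|a-\bar a\mathbf1\|.\tag{3}$$

We also use two standard facts. A finite nonempty forest with at most $U$ leaves has fewer than $2U$ vertices whose number of children differs from one. A function of the form $S\mapsto w(S,V\setminus S)+\sum_{i\in S}c_i$ can be minimized by one minimum-cut computation.

### A.2 Lemmas

*Proof of Lemma 1.* We first show by induction on $t$ that every regular $i$ satisfies
$$\sum_{a'\text{ child of }a}p_i^{k,t}(a')\le p_i^{k-1,t}(a).\tag{4}$$
For $t=0$, this holds because $h_i^k$ is a child of $h_i^{k-1}$. Every function averaged in step 3 satisfies the corresponding inequality, either by induction or by test (1). Averaging preserves it. Rounding also preserves it, since $\sum_j\lfloor x_j\rfloor\le\lfloor\sum_jx_j\rfloor$. This proves (4). By induction on $k$, no regular message is ever rejected.

By (4), the parent of a log with positive mass has positive mass. Also by (4), the masses that $v$ assigns to an antichain sum to at most its total mass at depth zero, which is at most one. Each positive mass is at least $1/N$. This proves part 2.

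For part 1, let $x^t=(p_v^{k,t}(h_i^k))_{v\in H}$. The coefficient of $v$'s own value in step 3 is $3/4+W_{vv}/4\ge Q_{vv}$. Byzantine contributions are nonnegative. Therefore $x^0\ge e_i$ and $x^{t+1}\ge Qx^t-\mathbf1/N$. By (3),
$$x_v^\tau\ge q^\tau\Big(\frac1n-e^{-\gamma\tau/4}\Big)-\frac\tau N\ge e^{-\delta\tau/3}\Big(\frac1{2M}-\frac1{3M}\Big)>0.\qquad∎$$

We next define two procedures on sets. Each lasts $M$ rounds, in which workers send their current sets to their neighbors.

- In **Spread**, a worker adds any element held by neighbors of total weight greater than $\delta$.
- In **Drop**, a worker removes any element lacked by neighbors of total weight greater than $\delta$.

**Lemma 2 (Propagation).** *Suppose that $c$ regular workers initially hold $y$.*

- *After Spread, no regular worker holds $y$ if $c=0$, and all do if $c>\kappa n$.*
- *After Drop, all regular workers hold $y$ if $c=n$, and none does if $c<(1-\kappa)n$.*

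*Proof.* By (A1), Byzantine neighbors alone cannot trigger an addition. Suppose $c>\kappa n$ and the set $E$ of regular workers currently lacking $y$ is nonempty. Then (2) gives $w(E,H\setminus E)>\delta|E|$, so some member of $E$ adds $y$ in this round. Thus $M$ rounds suffice. Drop is Spread applied to the absence of $y$. ∎

In particular, all sets sent by regular workers stay inside the union of their initial sets.

**Lemma 3 (Graded vote).** *Let $\kappa<1/2$ and let each regular worker hold a bit. In $2M$ rounds, each can compute a new bit and decide whether it is* locked*, so that:*

1. *If the initial bits agree, all regular workers keep that bit and are locked.*
2. *If any regular worker is locked, all the new bits agree.*

*Proof.* Run Spread on the singleton sets of the bits. A worker that ends with exactly one bit takes it as its *symbol*. The others take the symbol $\bot$. Some bit $b$ starts at $n/2>\kappa n$ or more workers and so reaches everyone. Hence all symbols lie in $\{b,\bot\}$.

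Now run Spread on the symbols. A worker whose final set contains a bit adopts that bit, which must be $b$. Otherwise it keeps its old bit. It is locked if its final set does not contain $\bot$.

Part 1 follows from Lemma 2. If someone is locked, then at most $\kappa n$ workers had symbol $\bot$. So at least $(1-\kappa)n>\kappa n$ had symbol $b$, and everyone adopts $b$. ∎

The remaining lemmas are used only for rosters. The first leaves the adversary only the power to add vertices and edges to the true graph.

**Lemma 4 (Graph reconstruction).** *Let $\kappa<1$ and let the regular inputs be distinct. An efficient protocol gives each $v\in H$ a weighted graph with at most $N$ labeled vertices, one of them marked. The marked vertex lies in a cluster of size $n$ whose labels are the regular inputs.*

*Proof.* Run LedgerGossip for phases $0,\dots,2N$, posting the inputs in phase zero. After phase $k$, worker $i$ prepares its next entry as follows.

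1. It posts the list $A_i^k$ in a separate, one-phase instance of LedgerGossip. Let $U_i$ be the union of the lists it obtains. Then $|U_i|\le N^2$, and $U_i\supseteq A_v^k$ for every $v\in H$.
2. For each $a\in U_i\setminus\{h_i^k\}$, it records a position where $a$ and $h_i^k$ differ, together with the bit of $h_i^k$ there. These records form its *tag*, which it sends to its neighbors. A log *matches* a tag if it has all the recorded bits.
3. Its next entry lists, for each neighbor $j$, the tag received from $j$ and the weight $W_{ij}$.

An entry needs $O(M^2+MN^2\log(N\ell))$ bits, so a polynomial entry length $\ell$ suffices. For all $j,v\in H$, the log $h_j^k$ is the only member of $A_v^k$ that matches the tag of $j$.

By Lemma 1, the forest $\bigcup_kA_v^k$ has at most $N$ leaves. So $v$ can find $k<2N$ such that every member of $A_v^k$ has exactly one child in $A_v^{k+1}$. It sets $V=A_v^k$, labels each log by its first entry, and marks $h_v^k$.

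For $a\in V$, read the last entry of its child as a list of weighted tags. Treat the list as empty unless the weights are nonnegative and sum to at most one. Let $w(a\to b)$ be the total weight of those tags whose only match in $V$ is $b$. For $a\ne b$, define
$$w_{ab}=\min\{w(a\to b),\,w(b\to a)\}.$$
These weights are symmetric, and weighted degrees are at most one.

For regular $i$, the unique child of $h_i^k$ is $h_i^{k+1}$, by Lemma 1. Hence the weight between $h_i^k$ and $h_j^k$ is at least $W_{ij}$ for distinct $i,j\in H$, and the regular logs satisfy (A2). Only tags received from Byzantine neighbors can give $h_i^k$ weight to any other log, so the set of regular logs is closed. It has $n$ members because the inputs are distinct. ∎

In Lemmas 5–7 we are given a weighted graph $(V,w)$ and a marked vertex $v$. We use $H$ for an unknown cluster that contains $v$ and has size $n\le M$.

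**Lemma 5 (Seeds).** *For rational $\xi>0$, one can compute in polynomial time a list of functions $a:V\to[0,1]$, called seeds, one of which satisfies*
$$a(H)\ge(1-\kappa-\xi)n,\qquad a(V\setminus H)\le(\kappa+\xi)n.\tag{5}$$

*Proof.* For each $n'\le M$, consider the polytope of symmetric matrices $X$ satisfying $X_{vv}=1$ and, for all $i,j$,
$$0\le X_{ij}\le X_{ii}\le1,\qquad\sum_jX_{ij}\le n'X_{ii},\qquad\sum_jw_{ij}(X_{ii}-X_{ij})\le\delta X_{ii}.$$
If it is nonempty, find a point in it that maximizes $\lambda_{\min}(X)$ up to an additive error $\epsilon=\xi\gamma/M$. This is concave maximization over a rational polytope. The ellipsoid method solves it in time polynomial in the input length and $\log(1/\epsilon)$ (Grötschel et al., 1988). Output every row $X_{i\cdot}/X_{ii}$ with $X_{ii}>0$.

For $n'=n$, the matrix $\mathbf1_H\mathbf1_H^\top$ is feasible, so the computed matrix satisfies $X\succeq-\epsilon I$. Let $Y$ be its restriction to $H\times H$. The constraints give $\operatorname{tr}Y\ge1$ and
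$$\langle\mathcal L,Y\rangle=\sum_{i,j\in H}w_{ij}(X_{ii}-X_{ij})\le\delta\operatorname{tr}Y .$$
The matrix $\mathcal L-\gamma(I-\mathbf1\mathbf1^\top/n)$ is positive semidefinite and has trace at most $n$. Its inner product with $Y$ is therefore at least $-\epsilon n$. It follows that
$$\operatorname{tr}Y-\frac1n\sum_{i,j\in H}X_{ij}\le\kappa\operatorname{tr}Y+\xi\le(\kappa+\xi)\operatorname{tr}Y .$$
Rows with zero diagonal vanish. So some $i\in H$ has $X_{ii}>0$ and $\sum_{j\in H}X_{ij}\ge(1-\kappa-\xi)nX_{ii}$. The corresponding seed has total mass at most $n$, which gives (5). ∎

**Lemma 6 (Completion).** *Let $s=1-\kappa>0$ and $\Lambda=290s^{-5}$. There is a procedure, polynomial in the input length and $1/\gamma$, that maps $a:V\to[0,1]$ to a set $S$ with the following property. If $a(H)\ge sn/2$, then*
$$H\subseteq S,\qquad|S\setminus H|\le\Lambda\big(\kappa n+a(V\setminus H)\big).$$

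*Proof.* **Smoothing.** Let $\mathcal L_V$ be the Laplacian of the whole graph. The matrix $P=I-\mathcal L_V/4$ is doubly stochastic. Define
$$t=\lceil2\gamma^{-1}\ln(25/s^3)\rceil,\qquad u=P^ta,\qquad F=\{i:u_i\ge q^ts/4\}.$$
Since $H$ is closed, the restriction of $P$ to $H$ dominates $Q$ entrywise. Hence $u\ge Q^ta_H$ on $H$.

Put $\bar a=a(H)/n\ge s/2$. At each $i\in H\setminus F$, the vector $q^{-t}Q^ta_H$ is below $\bar a/2$. Since $\|a_H-\bar a\mathbf1\|^2\le n\bar a$, inequality (3) gives
$$|H\setminus F|\le4e^{-\gamma t/2}n/\bar a\le8s^2n/25<s^2n/3.\tag{6}$$

All values remain in $[0,1]$, so each step moves at most $\delta n/4$ of mass out of $H$. The choice of $t$ gives $t\delta\le8\kappa/s$ and $q^t\ge e^{-1/3}(s^3/25)^{2/3}\ge s^2/12$. Therefore
$$|F\setminus H|\le\frac{48}{s^3}\Big(a(V\setminus H)+\frac{2\kappa n}{s}\Big)\le\frac{96}{s^4}\big(\kappa n+a(V\setminus H)\big).\tag{7}$$

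**Minimum cut.** Let $\beta=s\gamma/2$, and let $S$ minimize
$$w(S,V\setminus S)+\beta|S\setminus F|+\gamma|F\setminus S|.$$
Suppose $E=H\setminus S$ is nonempty. Comparing $S$ with $S\cup H$ yields
$$w(E,H\setminus E)+\gamma|E\cap F|\le\delta|E|+\beta|E\setminus F|.\tag{8}$$
Dropping the second term on the left and using (2) gives $1-|E|/n\le\kappa+s/2$. Thus $|E|\ge sn/2$. Dropping the first term instead gives $s\gamma|E|\le(\gamma+\beta)|H\setminus F|$. By (6), this means $|E|<sn/2$, a contradiction. Hence $H\subseteq S$.

Comparing $S$ with $H$ now gives $\beta|S\setminus(F\cup H)|\le\delta n+\gamma|F\setminus H|$. Consequently,
$$|S\setminus H|\le\frac{2\kappa n}{s}+\frac3s|F\setminus H|,$$
and (7) completes the proof. ∎

**Lemma 7 (Pruning).** *If $\kappa<1$, one can compute a set containing $H$ and at most $4\Lambda^2\kappa n$ other vertices, in time polynomial in the input length and $1/\gamma$. If $\kappa<1/6$, the bound improves to $6\kappa(1-\kappa)n$.*

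*Proof.* **General case.** Apply Lemma 5 with $\xi=\kappa s/2$, and complete each seed by Lemma 6. From each resulting set, repeatedly delete vertices with outside weight greater than $\delta$ until the set is closed. If the set contains $H$, this never deletes a vertex of $H$.

The seed satisfying (5) has $a(H)\ge sn/2$ and $a(V\setminus H)\le2\kappa n$. It therefore produces a closed superset of $H$ of size at most $n+3\Lambda\kappa n$.

Among the computed closed sets that contain $v$, choose a smallest one, $S^*$. Applying (2) to the nonempty set $S^*\cap H$ gives $|S^*\cap H|\ge(1-\kappa)n$. Hence $|S^*\setminus H|\le(3\Lambda+1)\kappa n$. Apply Lemma 6 once more, to $\mathbf1_{S^*}$. The result contains $H$ and at most $\Lambda(3\Lambda+2)\kappa n\le4\Lambda^2\kappa n$ other vertices.

**The case $\kappa<1/6$.** Apply Lemma 5 with $\xi=\kappa(1-6\kappa)/2$, so that $5\kappa+2\xi=6\kappa(1-\kappa)<1$. For each seed $a$, let $S_a$ minimize
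$$w(S,V\setminus S)+\frac\gamma3\sum_{i\in S}(1-2a_i).$$
No minimizer splits $H$. Indeed, by (2), moving the smaller part $E$ of $H$ across the cut would change the objective by at most $(\delta-\gamma/2+\gamma/3)|E|<0$. Thus every $S_a$ that contains $v$ contains $H$. Output a smallest such set.

Consider the seed satisfying (5). If $S_a$ were disjoint from $H$, adding $H$ would change the objective by at most
$$\delta n+\tfrac\gamma3(n-2a(H))\le\tfrac{\gamma n}3(5\kappa+2\xi-1)<0 .$$
So $H\subseteq S_a$. Comparing $S_a$ with $H$ gives $|S_a\setminus H|\le3\kappa n+2a(V\setminus H)\le6\kappa(1-\kappa)n$. ∎

### A.3 Proofs of the main theorems

*Proof of Theorem 1.* Regard $S_i$ as a vector with one membership bit for each string. Let $K=8N^2$. In phase $k=0,\dots,K$, worker $i$ does the following.

1. It updates $S_i$ by running the graded vote of Lemma 3 on all bits in parallel.
2. It posts $S_i$ to LedgerGossip and obtains $A_i^k$.
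3. It computes
$$D_i^k=\text{Drop}\big(\{a\in A_i^k:\ k=0\text{ or parent}(a)\in D_i^{k-1}\}\big),\qquad B_i^k=\text{Spread}(D_i^k).$$
4. If $B_i^k$ has a log of lexicographic rank $1+(k\bmod2N)$, that log is its *king*. It reads the king's last entry as a set and copies from it every unlocked bit.

After phase $K$, it outputs $S_i$.

**Validity and cost.** A bit on which the regular workers agree is locked in every later phase and never changes. This proves both inclusions, and keeps every $S_i$ inside the union of the initial sets. In step 1, workers mention only those strings whose current set of symbols differs from $\{0\}$. By Lemma 2, these strings also lie in that union, which has at most $Mm$ members. The protocol therefore has polynomial cost and takes $O(N^2(\tau+M))$ rounds.

**A block of quiet phases.** Let $Z^k=\bigcup_{i\in H}D_i^k$. By Lemmas 1 and 2 and induction on $k$, every $D_i^k$ contains all regular logs. By construction, $Z=\bigcup_kZ^k$ is closed under taking parents.

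Each member of $Z^k$ survived Drop, so it belongs to $A_v^k$ for at least $(1-\kappa)n>n/2$ regular workers $v$. Double counting with Lemma 1 shows that antichains in $Z$ have at most $2N$ members. In particular, $|Z^k|\le2N$, and the forest $Z$ has at most $2N$ leaves.

Call a phase $k<K$ *quiet* if every member of $Z^k$ has exactly one child in $Z^{k+1}$. Fewer than $4N$ of these phases are not quiet. Divide $0,\dots,K-1$ into $4N$ blocks of $2N$ consecutive phases. Some block is entirely quiet.

**A common regular king.** Let $k$ be quiet and let $a\in Z^k$. The child of $a$ survived Drop in phase $k+1$, so at least $(1-\kappa)n>\kappa n$ regular workers held it at the start of that procedure. Each of them had $a\in D_i^k$. By Lemma 2, Spread delivers $a$ to everyone in phase $k$, and it delivers nothing outside $Z^k$. Hence
$$B_i^k=Z^k\qquad\text{for every }i\in H .$$

Replacing every log by its unique child preserves lexicographic order. The log of any fixed regular worker therefore has the same rank, at most $2N$, throughout the quiet block. Step 4 tries each such rank once in the block. So in some phase, all regular workers choose this log as king and read the set that its owner really posted.

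Consider any bit in that phase. If some regular worker is locked on it, then all regular workers, including the king's owner, already hold the same value by Lemma 3. Otherwise all of them copy the king's value. Thus the sets agree at the end of the phase, and they never change again. ∎

*Proof of Corollary 2.* Start with $F$ equal to the Byzantine set, and repeatedly add a worker whose weight into $F$ exceeds $1/4$. This pruning follows Upfal (1994). If $b=0$, nothing is added. Otherwise, if $|F|$ reached $4b$, we would have
$$\frac{3b}2<\mathbf1_F^\top W\mathbf1_F\le\frac{|F|^2}m+\frac{|F|}8\le\frac{3b}2 .$$
So at most $3b$ workers are added.

Treat all of $F$ as Byzantine, and let $H$ be its complement. Then (A1) holds with $\delta=1/4$. For $x$ supported on $H$ with sum zero,
$$x^\top\mathcal Lx\ge\tfrac34\|x\|^2-x^\top Wx\ge\tfrac58\|x\|^2 .$$
Thus (A2) holds with $\gamma=5/8>2\delta$, and Theorem 1 applies. ∎

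*Proof of Theorem 3.* Each worker obtains a graph by Lemma 4, prunes it by Lemma 7, and lists the remaining labels. This gives a roster of size at most $N$ with at most $e$ extra entries. Here $e=4\Lambda^2\kappa n$ in general, and $e=6\kappa(1-\kappa)n$ if $\kappa<1/6$. Part 2 follows.

For part 1, run Drop on these rosters. All regular inputs survive at every regular worker. An extra entry that survives anywhere was initially held by at least $(1-\kappa)n$ regular workers. The union of the resulting rosters therefore has at most $e/(1-\kappa)$ extra entries. Theorem 1 now gives a common set between their intersection and their union. Since $1-\kappa>1/2$, both bounds follow. ∎

*Proof of Theorem 5.* We use the following guarantee of Allouah et al. (2025, Section 4.2). Given $m$ vectors and an integer $0\le b<m/2$, CAF runs in polynomial time, and its output $\hat g$ satisfies
$$\|\hat g-\bar g_S\|^2\le\frac{6b}{m-b}\Big(1+\frac b{m-2b}\Big)^2\lambda_{\max}(\Sigma_S)$$
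for every index set $S$ of size $m-b$. Here $\bar g_S$ and $\Sigma_S$ are the empirical mean and covariance over $S$.

Fix a deterministic way of breaking ties in CAF. By Theorem 3 and induction, all regular workers then hold the same iterates.

Our choice $b=\lfloor6\kappa m\rfloor$ satisfies $m-n\le b\le m/4$, so the coefficient above is at most $108\kappa$. Every $S\subseteq H$ of size $m-b\ge3n/4$ satisfies $\Sigma_S\preceq\frac43\Sigma_H$. The average of $\bar g_S$ over all such sets is $\bar g_H$. By convexity,
$$\|\hat g-\bar g_H\|^2\le144\,\kappa\,\lambda_{\max}(\Sigma_H).$$

Conditionally on $x^t$, assumptions (A4) and (A5) give
$$\mathbb E\,\lambda_{\max}(\Sigma_H)\le2\zeta_{\rm op}^2+\frac{2\sigma^2}B,\qquad\mathbb E\|\bar g_H-\nabla f(x^t)\|^2\le\frac{\sigma^2}{nB}.$$
Therefore
$$\mathbb E\|\hat g^t-\nabla f(x^t)\|^2\le576\,\kappa\,\zeta_{\rm op}^2+\Big(576\,\kappa+\frac2n\Big)\frac{\sigma^2}B .$$
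Finally, smoothness with step size $1/L$ gives
$$f(x^{t+1})\le f(x^t)-\frac1{2L}\|\nabla f(x^t)\|^2+\frac1{2L}\|\hat g^t-\nabla f(x^t)\|^2 .$$
Taking expectations and summing over $t<T$ proves the theorem. ∎
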